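# Two Joint Space-Filling Curves Remove the Reserve Error of the Index Method under a Cone Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The index method with positive reserves ε stops refining infeasible intervals, and its convergence theory promises only the value of an ε-reserved solution. We show that two Peano-type curves, shifted by one third, remove this error in every dimension. It is assumed that the objective is Lipschitz, that a global minimizer is joined to a trial point or to an ε-reserved point by a feasible twisted cone, and that the parameters of the method are large enough. Under a further volume condition, the number of trials is optimal for each problem up to a factor and an additive term that do not depend on the accuracy. If small errors are allowed in the division points, we determine exactly which sets of shifts remove the error. Dyadic shifts do not: with known constants they can fail even without such errors, for a linear objective on a polytope.

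**Key words.** Non-convex programming, space-filling curves, index method, hidden constraints, complexity.

## 1. Introduction

The index method reduces a constrained multi-extremal problem to one dimension by a space-filling curve and handles the constraints without penalties (see Strongin and Markin (1986), Strongin and Sergeyev (2000), Sergeyev *et al.* (2003)). The version of Strongin (1992) contains two further devices. One is a set of shifted curves, which preserves nearness along the coordinate axes. The other is a vector ε of *reserves*, which keeps the method from refining short intervals with infeasible ends.

The reserves have a price. Theorem 2 of that paper states only that the limit value is no worse than the minimum under the tightened constraints $g_\nu\le-\varepsilon_\nu$. Its Theorem 3 uses the additional curves to exclude some interior limit points. Neither yields convergence to a solution on the boundary of the feasible set, and we know of no later result that does so with fixed positive reserves.

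Here we ask whether the first device can cancel the error caused by the second. Under a cone condition of opening α it can, and two curves suffice. The answer is governed by a number θ that measures how far the shifts are from dyadic rationals. If θ > 0 and the reliability parameter exceeds a threshold of order $1/(\alpha\theta)$, the method converges to the true minimum with an explicit error bound (Theorem 1). If the cone starts at a trial point, the constraints may be mere yes/no tests. Under a volume condition the cost has the same order as the least possible cost with a known feasible set (Theorem 2). Theorems 3 and 4 show, in two models stated there, that the condition on the shifts cannot be dropped.

Several ingredients are borrowed. Shifts that stay away from dyadic rationals are familiar in harmonic analysis (Mei (2003)) and in computational geometry, where about $N+1$ shifted grids are used to place every ball inside a comparable cell (Chan (1998)). The twisted cone and the chains of cubes come from the theory of John domains (see Martio and Sarvas (1979)). The integral that measures the cost, and the counting of trials by level sets, go back to Perevozchikov (1990), Hansen *et al.* (1991) and Bachoc *et al.* (2021); see also Zhao (2026). In those works the domain is given in advance.

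## 2. Algorithm with a Set of Scannings

PROBLEM. Let $N\ge2$. We write $\|\cdot\|$ for the maximum norm and $B(y,d)$ for the closed cube with center $y$ and radius $d$. All distances and Lipschitz constants refer to this norm. Consider

$$\varphi^*=\min\{\varphi(y):y\in\Omega\},\qquad \Omega=\{y:g_\nu(y)\le0,\ 1\le\nu\le m\}.\tag{2.1}$$

The set Ω is assumed to be non-empty, closed and contained in $D=[0,1/2]^N$. (The requirement $y\in D$ may be one of the constraints.) The objective $\varphi=g_{m+1}$ has Lipschitz constant $L>0$ on Ω. A point is *ε-reserved* if $g_\nu\le-\varepsilon_\nu$ there for all $\nu\le m$.

DEFINITION. The *cone condition* holds with opening $\alpha\in(0,1]$ and start $y^\circ$ if there is a path Γ from $y^\circ$ to some global minimizer $y^*$ such that

$$B(y,\alpha\|y-y^*\|)\subset\Omega,\qquad y\in\Gamma.\tag{2.2}$$

If Ω is convex and contains $B(y^\circ,\rho)$, the condition holds with $\alpha=2\rho$. It also holds if the constraints are $C^1$ near $y^*$ and satisfy the Mangasarian–Fromovitz condition there. In that case Γ is a short segment along which all active constraints decrease. Its start is ε-reserved for all small ε, and α does not depend on ε. The set Ω need not be connected.

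SPACE-FILLING CURVES. Let $y(x)$ map $[0,1]$ onto $[0,1]^N$ by Hilbert's scheme (see Strongin (1992), Section 2). We use $k$ translates

$$y^l(x)=y(x)+v^l,\qquad v^l\in[-1/2,0]^N,\quad 0\le l<k,$$

each of which covers $D$. The curve $y^l$ maps each *segment* $[i2^{-MN},(i+1)2^{-MN}]$ onto a closed cube of the grid $v^l+2^{-M}\mathbb Z^N$, called a *cell* of level $M$. Different segments give different cells. Hence every pre-image of an interior point of a cell lies in the segment of that cell, and the curves preserve measure. The images of the ends of the segments are called *junctions* of level $M$.

For an interval $I$ put $\Delta=|I|^{1/N}$, and call the image of $I$ its *arc*. The interval is covered by the segments of two consecutive cells of side less than $2\Delta$. Therefore

$$\operatorname{diam}y^l(I)\le4\Delta,\qquad |\{x\in I:y^l(x)\in S\}|\le 2^N(\omega/\Delta)\,|I|\tag{2.3}$$

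for every slab $S$ of width ω orthogonal to a coordinate axis.

The *separation* of the shifts is

$$\theta=\inf_{M\ge1}\theta_M,\qquad \theta_M=\min_{1\le j\le N}\ \max_{0\le l<k}\ \operatorname{dist}\big(2^M(v^l_j-v^0_j),\mathbb Z\big)\le\tfrac12 .\tag{2.4}$$

The two shifts $v^0=0$, $v^1=-\frac13(1,\dots,1)$ have $\theta_M=1/3$ for all $M$. A single curve has θ = 0. In our scale, the shifts of Strongin (1992) are $v^l=-2^{-l-1}(1,\dots,1)$, $0\le l\le n$. They have $\theta_M=1/2$ for $M\le n$ and $\theta_M=0$ for $M>n$.

ITERATIONS. A trial at a point $u$ returns an *index* ν and the value $z=g_\nu(u)$. The index is the number of the first violated constraint, or $m+1$ if $u\in\Omega$. The parameter that produced the trial is stored. If $u\in D$, one pre-image of $u$ on each of the other curves is stored too. Stored parameters are called *nodes*.

The first trial is made at a point of $D$. On each curve, the nodes divide $[0,1]$ into closed *intervals*. An end 0 or 1 which is not a node has index 0. The index of an interval is the larger of the indices of its ends.

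ALGORITHM. Fix $r\ge4$ and reserves $\varepsilon_\nu\ge0$.

*Rule 1.* For each ν take an estimate $\mu_\nu>0$ which is at least $|z'-z''|/|x'-x''|^{1/N}$ for any two nodes $x',x''$ of index ν on the same curve. Put $\lambda_\nu=r\mu_\nu/4$ and $\lambda=\lambda_{m+1}$.

*Rule 2.* For the largest index ν met so far, let $z^*_\nu$ be the least value observed with this index. For smaller indices put $z_\nu^*=-\varepsilon_\nu$. The *record* is $z^*=z^*_{m+1}$.

*Rule 3.* For an interval $[x',x'']$ of index ν compute the characteristic

$$R=\Delta+\frac{(z'-z'')^2}{\mu_\nu^2\Delta}-\frac{z'+z''-2z_\nu^*}{2\lambda_\nu}\qquad\text{or}\qquad R=\Delta-\frac{z-z^*_\nu}{\lambda_\nu}.$$

The first formula is used if both ends have index ν. In the second, $z$ is the value at the only end of index ν.

*Rule 4.* Among the intervals of all the curves, select one with the largest characteristic, breaking ties by a fixed rule. Denote this characteristic by η. Make the next trial at any *division point* in the middle half of the selected interval.

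The *termination rule* with tolerance δ stops the search when the selected interval has $\Delta\le\delta$.

COMMENT 1. Strongin (1992) takes for $\mu_\nu$ the largest quotient in Rule 1, or 1 if none is positive. His division point is

$$\frac{x'+x''}2-\frac{\operatorname{sign}(z''-z')}{2r}\Big(\frac{|z''-z'|}{\mu_\nu}\Big)^N,\tag{2.5}$$

without the second term if the indices differ. It lies within $|I|/(2r)$ of the midpoint, so his method is covered by Rules 1–4. If a Lipschitz constant $L_\nu$ of $g_\nu$ is known, the constant estimate $\mu_\nu=4L_\nu$ is admissible by (2.3).

LEMMA 1. *(i) For an interval of index ν, let $z$ be the least value at its ends of index ν. Then*

$$\tfrac34\Delta-(z-z^*_\nu)/\lambda_\nu\ \le\ R\ \le\ 2\Delta-(z-z^*_\nu)/\lambda_\nu\ \le\ 2\Delta.\tag{2.6}$$

*(ii) Once a feasible trial is known, η > 0, and a selected interval of index $\nu\le m$ has $\Delta>\varepsilon_\nu/(2\lambda_\nu)$.*

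*(iii) On each curve, at most $3N\rho^{-N}\min\{1,\operatorname{vol}A\}$ selected intervals have $\rho<\Delta\le2\rho$ and an arc contained in a given closed set $A$. In particular, the lengths of the selected intervals tend to zero and $\limsup\eta\le0$.*

*Proof.* (i) Always $z\ge z^*_\nu$, so only the case of equal indices needs checking. Put $t=|z'-z''|/(\mu_\nu\Delta)\in[0,1]$. Then $R=(1+t^2-2t/r)\Delta-(z-z_\nu^*)/\lambda_\nu$, and the first factor lies between 3/4 and 2.

(ii) An interval adjacent to a record node has $R>0$ by (2.6). An interval of index $\nu\le m$ has $z-z^*_\nu>\varepsilon_\nu$, and the upper bound in (2.6) applies.

(iii) If two selected intervals overlap, the later one lies in the earlier one and has at most 3/4 of its length. The lengths in question differ by a factor less than $2^N$. So a point is interior to fewer than $1+N\ln2/\ln(4/3)\le3N$ of these intervals. They lie in the pre-image of $A$, and each is longer than $\rho^N$. ∎

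## 3. Convergence to the Exact Minimum

THEOREM 1. *Let θ > 0, and let the cone condition hold with opening α and start $y^\circ$. Consider a step at which:*

1. *$\lambda\ge48L/(\alpha\theta)$;*
2. *either (a) $y^\circ$ is one of the trial points, or (b) $y^\circ$ is ε-reserved and, for all $\nu\le m$, the function $g_\nu$ has Lipschitz constant $L_\nu$ on $\mathbb R^N$, $\lambda_\nu\ge8L_\nu$ and $\eta\le\varepsilon_\nu/(16L_\nu)$.*

*Then a feasible trial is known, and*

$$z^*-\varphi^*\le\lambda\eta.\tag{3.1}$$

COMMENT 2. With positive reserves, the bound on η in (b) eventually holds by Lemma 1. Hence $z^*\to\varphi^*$ if λ is bounded and the other conditions hold from some step on. The reserves do not enter (3.1). For two curves shifted by one third, condition 1 reads $r\mu_{m+1}\ge576L/\alpha$. It is of the same kind as condition (4.8) of Strongin (1992), and the dimension does not appear in it. In case (a) the constraints need not be continuous. For instance, the only constraint may be the indicator of the complement of Ω.

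The proof shows that feasible trials must spread along the cone. They fill a cell of one curve, and the other curves carry them across its faces. Put $\kappa=\theta\lambda/48$.

LEMMA 2. *Let $\kappa\ge L$, $d>0$, $B(y,d)\subset\Omega$ and*

$$\varphi(y)-z^*+\lambda\eta\le\kappa d.\tag{3.2}$$

*If there is a trial point within $d/6$ of $y$, then there is one within $d/12$ of $y$.*

*Proof.* (1) Choose $h=2^{-M}$ in $[d/6,d/3)$ and a power of two $s$ in $[\theta h/4,\theta h/2)$. On the feasible cube $B(y,3h)$ we have

$$\varphi-z^*+\lambda\eta\le\kappa d+3Lh\le9\kappa h=\tfrac3{16}\theta\lambda h.$$

All characteristics are at most η. So, by (2.6), an interval adjacent to a node whose image lies in $B(y,3h)$ has $\Delta\le\theta h/4\le s$.

(2) Call a cell $Q\subset B(y,3h)$ of level $M$ *occupied* if its segment contains a node. We claim that every subcell of side $s$ of an occupied cell contains a trial point. Otherwise the segment of the subcell contains no node. Among the nodes in the segment of $Q$, take one nearest to this empty segment. It is adjacent to an interval longer than $s^N$, contrary to (1).

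(3) Let $Q$ be occupied, and let $P\subset B(y,3h)$ be a cell of level $M$ of any curve. Suppose that all sides of the box $P\cap Q$ are at least $\theta h$. Since $\theta h>2s$, the interior of this box contains a subcell of $Q$ of side $s$, and hence a trial point. This point is in $D$, so it has a node on the curve of $P$. The node lies in the segment of $P$, because the point is interior to $P$. Thus $P$ is occupied.

(4) The cells of level $M$ of the curve $y^0$ that meet $B(y,h)$ form a rectangular block inside $B(y,2h)$. One of them is occupied, by the given trial point. Let $Q$ and $Q'$ be cells of the block with a common face orthogonal to the $j$th axis. Choose $l$ with $\operatorname{dist}(2^M(v_j^l-v_j^0),\mathbb Z)\ge\theta$, and let $P$ be a cell of level $M$ of $y^l$ containing the center of that face. Then $P\subset B(y,3h)$. The boxes $P\cap Q$ and $P\cap Q'$ have $j$th side at least $\theta h$, and their other sides are at least $h/2\ge\theta h$.

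By (3), applied twice, $Q'$ is occupied whenever $Q$ is. So the whole block is occupied. By (2), there is a trial point within $s<h/4<d/12$ of $y$. ∎

*Proof of Theorem 1.* (1) In case (b), take an interval $I$ of the curve $y^0$ containing a pre-image of $y^\circ$. Suppose that its index is $\nu\le m$. By (2.3),

$$0<z\le-\varepsilon_\nu+4L_\nu\Delta.$$

Since $z^*_\nu\ge-\varepsilon_\nu$, (2.6) gives $R\ge\Delta/4>\varepsilon_\nu/(16L_\nu)\ge\eta$, which is impossible. So $I$ has a feasible end. Thus a feasible trial is known in both cases.

(2) Suppose that $z^*>\varphi^*+\lambda\eta$, and put $d(y)=\alpha\|y-y^*\|$. Condition 1 says that $\kappa\ge L/\alpha$. Hence

$$\varphi(y)-z^*+\lambda\eta<\varphi(y)-\varphi^*\le\kappa d(y),\qquad y\in\Gamma.\tag{3.3}$$

We claim that $d(y^\circ)>0$ and that there is a feasible trial point within $d(y^\circ)/6$ of $y^\circ$. In case (a) this is clear, because $z^*>\varphi^*$. In case (b), applying (2.6) and (3.3) to $I$ gives

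$$\tfrac34\Delta\le\eta+\frac{\varphi(y^\circ)+4L\Delta-z^*}{\lambda}<\frac{d(y^\circ)}{96}+\frac{\Delta}{24}.$$

So $4\Delta<d(y^\circ)/6$, and the feasible end of $I$ provides the trial point.

(3) Follow Γ from $y^\circ$ until just before it first reaches $y^*$. On this part, the distance from $y$ to the set of trial points, divided by $d(y)$, is continuous. It is at most 1/6 at the start. By Lemma 2 it takes no value in $(1/12,1/6]$, so it never exceeds 1/12. Letting $y$ tend to $y^*$, we find trial points that differ from $y^*$ and are arbitrarily close to it. But only finitely many trials have been made. ∎

COMMENT 3. For the $n+1$ shifts of Strongin (1992), Lemma 2 holds with θ replaced by 1/2 as long as $d\ge6\cdot2^{-n}$. Stop step (3) at the first point of Γ with $d(y)\le6\cdot2^{-n}$. A feasible trial point lies within $d(y)/6$ of it. Thus, under condition 2 and with $\lambda\ge96L/\alpha$,

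$$z^*-\varphi^*\le\max\{\lambda\eta,\ 7L2^{-n}/\alpha\}.$$

Each additional dyadic shift halves the bound on the limiting error. Theorem 4 shows that this error can be positive for every $n$.

## 4. The Number of Trials

For $a>0$ put

$$J(a)=\int_\Omega\frac{dy}{(\varphi(y)-\varphi^*+a)^N}.$$

THEOREM 2. *Let the conditions of Theorem 1 hold from step $q_0$ on, and let the termination rule be applied from that step on. Assume that all $\lambda_\nu\le\Lambda$, that all $\varepsilon_\nu\ge\varepsilon>0$, and that for some $\beta>0$*

$$\operatorname{vol}(\Omega\cap B(y,\rho))\ge\beta\rho^N,\qquad y\in\Omega,\quad 0<\rho\le1.\tag{4.1}$$

*Then the method stops with an error of at most $a=2\Lambda\delta$ after at most*

$$q_0+6Nk\big[(2\Lambda/\varepsilon)^N+\beta^{-1}(140\Lambda)^NJ(a)\big]\tag{4.2}$$

*trials.*

*Conversely, consider any method that knows Ω and evaluates φ only in Ω. Suppose it stops only when its record is within $a$ of the minimum of every $2L$-Lipschitz function consistent with its data. Then it makes at least $(L/2)^NJ(a)$ evaluations.*

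COMMENT 4. If the constants are known and $y^\circ$ is the first trial, then $q_0=1$. For a sharp minimum, such as the unique solution of a linear program, (4.2) is $O(\log(1/\delta))$. Condition (4.1) is the one used by Bachoc *et al.* (2021), and it holds for every convex body. The converse part is the usual covering argument, included for completeness.

*Proof.* (1) At termination $\eta\le2\delta$, so the error bound follows from (3.1). By Lemma 1(ii), a selected interval without a feasible end has $\Delta>\varepsilon/(2\Lambda)$. Summing Lemma 1(iii) over dyadic ranges of Δ shows that there are at most $6Nk(2\Lambda/\varepsilon)^N$ such intervals.

(2) A selected interval with a feasible end has $R=\eta$. By (2.6) and (3.1), its least feasible end value satisfies

$$z-\varphi^*\le\lambda(2\Delta-\eta)+\lambda\eta\le2\Lambda\Delta.$$

Put $X(t)=\{y\in\Omega:\varphi(y)-\varphi^*\le t\}$. If $\rho<\Delta\le2\rho$, the arc lies within $8\rho$ of $X(4\Lambda\rho)$.

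Take a maximal subset of $X(4\Lambda\rho)$ with mutual distances greater than $2\rho$, and let $p$ be its size. The cubes of radius $10\rho$ about its points cover all these arcs. The cubes of radius ρ are disjoint, and their feasible parts lie in $X(5\Lambda\rho)$ because $L\le\Lambda$. So $p\beta\rho^N\le\operatorname{vol}X(5\Lambda\rho)$. By Lemma 1(iii), the number of these intervals is at most

$$3Nk\,20^N\beta^{-1}\rho^{-N}\operatorname{vol}X(5\Lambda\rho).$$

We sum over $\rho=2^i\delta<1$, $i\ge0$. A point with $\varphi-\varphi^*=t$ belongs to $X(5\Lambda\rho)$ only if

$$\rho\ge\max\{\delta,t/(5\Lambda)\}\ge(t+a)/(7\Lambda).$$

Hence $\sum\rho^{-N}\operatorname{vol}X(5\Lambda\rho)\le2(7\Lambda)^NJ(a)$, which proves (4.2).

(3) Let the other method evaluate φ at points $u_i$, and put $w=\varphi-\varphi^*+a$. The function $\max_i(\varphi(u_i)-2L\|y-u_i\|)$ is consistent with the data, so it is at least $\varphi^*-a$ on Ω. Thus the cubes $B(u_i,w(u_i)/(2L))$ cover Ω. On the feasible part of the $i$th cube we have $w\ge w(u_i)/2$. Each cube therefore contributes at most $(2/L)^N$ to $J(a)$. ∎

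## 5. Necessity of the Condition on the Shifts

PERTURBED DIVISION POINTS. A run is called *τ-accurate* if each division point is within $\tau|I|$ of the point (2.5). For $\tau\le1/8$ such runs obey Rule 4, so Theorems 1 and 2 apply to them.

THEOREM 3. *Let $0<\tau\le1/8$. There is $c=c(N,k,\tau)>0$ with the following property. Let $0<\alpha\le1/2$, $0<\varepsilon\le\alpha/8$ and*

$$r\,\alpha\,\liminf_{M\to\infty}\theta_M<c.\tag{5.1}$$

*Then there is a problem with one constraint, 1-Lipschitz functions and a convex polytope Ω such that:*

1. *the cone condition holds with opening α and an ε-reserved start $y^\circ$;*
2. *for any admissible estimates $\mu_\nu\le4$, some τ-accurate run with first trial $y^\circ$ has $\lim z^*>\varphi^*$.*

COMMENT 5. If one $\theta_M$ vanishes, so do all later ones. Hence θ = 0 implies $\liminf\theta_M=0$, and then (5.1) holds for every $r$. Take $L=1$ and $\mu_\nu=4$, so that $\lambda=r$. By Theorems 1 and 3, *some value of $r$ makes all τ-accurate runs exact, on all problems with a cone of opening α from the first trial, if and only if θ > 0.*

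If $\theta=\liminf\theta_M$, as for rational shifts with odd denominators, the threshold for $r$ lies between $c/(\alpha\theta)$ and $48/(\alpha\theta)$. Since the doubling map of a torus is ergodic, almost every finite set of shifts has θ = 0. So the shifts cannot be chosen at random.

*Proof.* (1) Put

$$\sigma_1=\frac1{5\cdot4^Nk},\quad K=\frac{6\cdot2^N}{\tau},\quad \sigma=\frac{\sigma_1}{4+8K},\quad c=\frac{\sigma}{4K},\quad \vartheta=\frac{c}{r\alpha}.$$

By (5.1) there are arbitrarily large $M$ with $\theta_M<\vartheta$. Fix a large one and put $h=2^{-M}$. We may assume that the minimum in (2.4) is attained at $j=1$. Let $y_1=b$ be a hyperplane of the level-$M$ grid of $y^0$ with $|b-1/4|\le h$. The grid of every curve has a hyperplane $y_1=b'$ with $|b'-b|<\vartheta h$.

The cube of radius $h$ about $(b,\frac14,\dots,\frac14)$ meets at most $4^N$ cells of level $M$ of each curve. So it contains at most $2\cdot4^Nk$ junctions of that level. Consider the central line segment of length $h$ parallel to the second axis. The $\sigma_1h$-neighbourhoods of the junctions cover at most 4/5 of it. Choose on it a point $w$ farther than $\sigma_1h$ from all junctions of level $M$.

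(2) Let $e_1$ be the first coordinate vector, and put

$$\ell=\sigma h/\alpha,\qquad y^*=w+\ell e_1,\qquad y^\circ=y^*-e_1/8,$$

$$\Omega=\operatorname{conv}\big(\{y^*\}\cup B(y^\circ,\alpha/8)\big),\qquad \varphi(y)=\min\{\ell/2,\ \|y-y^\circ\|,\ \|y-y^*\|-\ell/2\}.$$

The constraint is the signed distance to ∂Ω. For large $M$ we have $\Omega\subset D$ and $\varphi^*=\varphi(y^*)=-\ell/2$, and assertion 1 holds. Since $\alpha\le1/2$, points of Ω satisfy

$$|y_j-w_j|\le2\alpha(y_1^*-y_1),\qquad j\ge2.\tag{5.2}$$

Let $F=\{y\in\Omega:y_1\ge b-\min\{\vartheta,\sigma\}h\}$. By (5.2), $F$ lies in the slab $|y_2-w_2|\le3\sigma h$. On $\Omega\setminus F$ we have $\varphi=\min\{\ell/2,\|y-y^\circ\|\}\ge0$. It suffices to keep all trials out of $F$.

(3) Suppose that no trial has yet fallen in $F$, so that $z^*=0$. We show that the pre-image of $F$ occupies at most a fraction τ of the selected interval $I$. The permitted division points fill a fraction $2\tau$, so one of them avoids $F$.

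If $\Delta\ge K\sigma h$, the claim follows from (2.3) with $\omega=6\sigma h$. Now let $\Delta<K\sigma h$, and let the arc meet $F$. Note that all $\lambda_\nu\le r$. For large $M$, Lemma 1(ii) shows that $I$ has a feasible end. Also, the arc is then far from $y^\circ$, so every feasible end has the value $\ell/2$. Since $R>0$, (2.6) gives

$$\Delta>\frac{\ell}{4r}=\frac{\sigma h}{4\alpha r}.\tag{5.3}$$

It follows that $\alpha r>1/(4K)$, that is, $\vartheta<\sigma$.

Let $u$ be the trial point at a feasible end. Then $b-(1+4K)\sigma h\le u_1<b-\vartheta h$. By (5.2), $\|u-w\|\le(3+4K)\sigma h$. So the arc lies within $(3+8K)\sigma h<\sigma_1h$ of $w$ and contains no junction of level $M$. It therefore lies in one cell of that level.

This cell contains $u$, so it lies in the half-space $y_1\le b'$. The part of the arc in $F$ is thus contained in the slab $|y_1-b|\le\vartheta h$. By (2.3) and (5.3), the fraction in question is at most $2^{N+3}\vartheta\alpha r/\sigma=\tau/3$. ∎

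EXACT DIVISION POINTS. When the grids have a common hyperplane, no perturbation is needed. In the next theorem the division points are exactly (2.5), and the estimates are the constants $\mu_\nu=4$. We also fix the choice of pre-images on the other curves: a point on a grid hyperplane is assigned to the cell below it, whenever there is one.

THEOREM 4. *Let $\theta_M=0$ for some $M$, as is the case for a single curve and for any number of Strongin's shifts. There are $r_0$, $c_0>0$ and a first trial $y^\circ$ such that the following holds for every $r\ge r_0$.*

1. *For each reserve $0<\varepsilon\le1/16$ there is a problem with $\lim z^*>\varphi^*$, although the cone condition holds with $\alpha=1/4$ and the ε-reserved start $y^\circ$.*
2. *For the reserve ε = 0 and each $0<\delta\le1/(4r)$ there is a problem on which at least $c_0\delta^{-(N-1)}$ trials are made before termination.*

*Each of these problems has a linear objective, one constraint, 1-Lipschitz functions and a convex polytope Ω.*

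COMMENT 6. Take instead two curves shifted by one third, a fixed positive reserve and a fixed $r\ge1152$. By Theorems 1 and 2, this method converges to the exact minimum in the problems of part 1. It makes $O(\log(1/\delta))$ trials in those of part 2.

*Proof.* (1) We may assume that $M\ge4$ and that $H=\{y_1=b\}$, $|b-1/4|\le1/32$, belongs to the level-$M$ grids of all the curves. Cells of level $M$ are *near* if they lie in $y_1\le b$ and *far* if they lie in $y_1\ge b$. An interval is *far* if it meets the segment of a far cell. Let $G$ be the finite set of junctions of level $M$ lying in $H$. By connectedness:

(∗) if a far interval also meets the segment of a near cell, then its arc meets $G$.

Put $y^\circ=(b-\frac18,\frac14,\dots,\frac14)$. Choose a closed $(N-1)$-dimensional cube $U\subset H\setminus G$ within 1/16 of $(b,\frac14,\dots,\frac14)$. For $w\in U$ put

$$P(w)=\operatorname{conv}\big(\{w\}\cup B(y^\circ,1/16)\big).$$

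This polytope meets the half-space $y_1\ge b$ only at $w$. Choose $\rho\in(0,1]$ smaller than the distance from $G$ to the union of all the $P(w)$, and put $r_0=32/\rho$. By (2.3) and (2.6):

(∗∗) if $\eta\le1/(2r)$, an interval with $z-z^*_\nu\le1$ has an arc of diameter at most $\rho/4$.

(2) We first construct an auxiliary problem with $\varphi=-y_1$. Consider all finite runs from $y^\circ$ in which each response is either "feasible, with value $-y_1$" or "infeasible, with a positive rational value". Their trial points form a countable set $T$. Choose $w\in U\setminus T$, put $P=P(w)$, and take a rational $\gamma\in(0,\rho/8)$.

There is a $\frac12$-Lipschitz function ψ that increases strictly from 0 to γ on $[0,\rho/4]$, equals γ afterwards, and is rational at $\operatorname{dist}(u,P)$ for all $u\in T$. To obtain it, enumerate those of these distances that lie in $(0,\rho/4)$, together with a countable dense set. Assign rational values one at a time, keeping all difference quotients in $(0,\frac12)$, and extend by continuity.

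Let $g=\psi(\operatorname{dist}(\cdot,P))$ outside $P$ and $g=-\operatorname{dist}(\cdot,\partial P)$ on $P$. In the run for this constraint all trial points belong to $T$. Hence all feasible ones have $y_1<b$.

(3) By Lemma 1 and (∗∗), there is a step $q$ from which on all arcs have diameter at most $\rho/4$ and every selected interval has a feasible end. By (∗), an interval with a feasible end is then not far. Moreover:

(∗∗∗) from step $q$ on, if the selected interval is not far and the trial lies within $\rho/2$ of $P$, then the trial has $y_1\le b$ and adds no node to a far interval.

Indeed, all nodes of such a trial lie in segments of near cells, by the choice of pre-images. If a far interval contained one of them, (∗) would give a point of $G$ within $3\rho/4$ of $P$.

Thus far intervals never change after step $q$. An interval that has no feasible end and is never divided keeps a constant characteristic. Since $\eta\to0$, this characteristic is non-positive. In particular, all far intervals have $R\le0$.

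(4) For small $s>0$ put

$$\Omega=\operatorname{conv}(P\cup\{w+se_1\}),\qquad \tilde g=\min\{g,\operatorname{dist}(\cdot,\Omega)\}.$$

Take $s\le\rho/8$ and less than half the distance from $P$ to each infeasible point among the first $q$ trials. Then the run for the constraint $\tilde g$ coincides with the auxiliary run up to step $q$. The new problem has feasible set Ω and $\varphi^*=-b-s$, and it satisfies the stated cone condition.

We show by induction that each interval $I$ selected from step $q$ on is not far and has its arc within $\rho/2$ of $P$. Statement (∗∗∗) remains valid for the new run. So the far intervals are unchanged and have $R\le0$, and $I$ is not one of them.

Let $I'\supset I$ be the interval existing at step $q$. Suppose that its arc does not come within $\rho/4$ of $P$. Then $I'$ is never divided in the auxiliary run, and $g=\tilde g=\gamma$ on its arc. Consequently

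$$R(I)=\Delta(I)-\frac{\gamma+\varepsilon}r\le\Delta(I')-\frac{\gamma+\varepsilon}r=R(I')\le0,$$

contrary to Lemma 1(ii). So the arc of $I'$ comes within $\rho/4$ of $P$, and it lies within $\rho/2$ of $P$. The induction is complete. All feasible trials have $y_1\le b$, and hence $z^*\ge\varphi^*+s$ at every step. This proves part 1.

(5) For part 2 let $\Omega=[0,b-\delta]\times[0,\frac12]^{N-1}$ and $\varphi=(y_1+\dots+y_N)/N$. The constraint is the signed distance to ∂Ω. At termination $\eta\le2\delta\le1/(2r)$.

For $y\in U$, take an interval containing a pre-image of $y$ that lies in the segment of a far cell. By (∗) and (∗∗), it has no feasible end. Its value satisfies $z\le\delta+4\Delta$, so (2.6) gives

$$\tfrac34\Delta\le2\delta+(\delta+4\Delta)/r.$$

Hence $\Delta\le5\delta$, and there is a trial point within $20\delta$ of $y$. The number of trials is therefore at least $\operatorname{vol}_{N-1}(U)/(40\delta)^{N-1}$. ∎

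COMMENT 7. For shifts with θ = 0 but all $\theta_M>0$, failure has been proved only for perturbed division points. Theorem 4 has been proved only for constant estimates. The numerical constants have not been optimized.
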